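# Limits of Finite Input Memory in the Information Structures of Feedback Capacity for Memoryless Multiple Access Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a single encoder, Charalambous, Kourtellaris and Tzortzis showed that the directed information

$$I(A^n\to B^n)\triangleq\sum_{i=1}^n I(A^i;B_i|B^{i-1})$$

is maximized by input distributions that use the past outputs, and no more past inputs than the channel and the cost use. They asked whether their method extends to networks. We show that this information structure fails for memoryless multiple access channels, even if each encoder may keep any fixed number $I$ of its past inputs.

Consider a finite deterministic channel whose output, together with any one input, determines all the inputs. If its Cover–Leung sum rate is below the full cooperation bound, then input memory $I$ loses $\Theta(I^{-2})$ of the feedback sum capacity. The binary adder channel is an example. The lower bound also applies to any other encoder memory of $O(I)$ bits.

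For $K$ encoders and a single-letter cost, memory zero always attains a fraction $1/K$ of the sum capacity. For every $I$ we construct channels and costs, with alphabets depending on $I$, on which memory $I$ attains a fraction arbitrarily close to $1/K$.

## I. Introduction

A memoryless multiple access channel with feedback and $K\ge2$ encoders is specified by

$$\Big(\mathbb A=\mathbb A_1\times\cdots\times\mathbb A_K,\quad \mathbb B,\quad Q(b|a),\quad \{P_{k,i}(a_{k,i}|a_k^{i-1},b^{i-1})\}\Big).$$

The alphabets are finite, $Q$ is the channel distribution, and $P_{k,i}$ is the input distribution of encoder $k$ at time $i=1,\dots,n$. With $A_i=(A_{1,i},\dots,A_{K,i})$, the joint distribution is $\prod_i Q(b_i|a_i)\prod_kP_{k,i}$. We write $\mathcal P_n$ for the set of families $\{P_{k,i}\}$.

A feedback code has two parts.

(a) There are $K$ independent uniform messages. Encoder $k$ computes $a_{k,i}$ from its own message and $b^{i-1}$.

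(b) The decoder estimates all the messages from $b^n$.

The supremum of the achievable sum rates is [2], [3]

$$C\triangleq\lim_{n\to\infty}\frac{C_n}{n},\qquad C_n\triangleq\max_{\mathcal P_n}I(A^n\to B^n).\tag{1}$$

Following [1], we call $C_n$ the Finite Transmission Feedback Information (FTFI) capacity. Our proofs use only definition (1).

For one encoder, [1, Theorem III.2] reduces the corresponding maximization to distributions $\pi_i(a_i|a_{i-I}^{i-1},b^{i-1})$. There $I$ is the larger of the input memories of the channel and of the cost. The conclusion of [1] leaves the case of networks open. The analogous subset for $K$ encoders is

$$\mathcal P_n^I\triangleq\big\{P_{k,i}=\pi_{k,i}(a_{k,i}|a_{k,i-I}^{i-1},b^{i-1})\ \text{ for all }k,i\big\}\subseteq\mathcal P_n.\tag{2}$$

Its members may vary with time and may use the whole output history. Let $C_n^I$ and $C^I$ denote the quantities in (1) with $\mathcal P_n^I$ in place of $\mathcal P_n$. The objective of this paper is to determine how close $C^I$ comes to $C$.

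### A. Literature Review

For one encoder, reductions to finite input memory [1], [4] underlie the dynamic programming approach to feedback capacity. See [5] for a recent survey.

For two encoders, Gaarder and Wolf [6] showed that feedback increases the capacity of the binary adder channel. Hence $I=0$ does not suffice. More general conditions for a feedback gain are given in [13]. Cover and Leung [7] found an achievable region. Willems [8] proved it optimal when one input is a function of the other input and the output, and evaluated it for the binary adder channel [9]. Kramer [10] gave constructive strategies that approach capacity for channels of this type.

These results do not decide whether some finite $I$ is optimal. There is reason to hope for one: in Ozarow's optimal scheme for the two-user Gaussian channel [11], after a start-up phase, each input is computed from the previous input and output. Anastasopoulos and Pradhan [12] reduce (1) to a control problem with a time-invariant state space, but that space consists of beliefs and is not finite. We are not aware of an earlier lower bound on $C-C^I$ that is positive for all $I$, or of an upper bound of order $I^{-2}$.

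Several of our tools are borrowed.

- The strategy of Section IV follows the Cover–Leung principle of resolving old ambiguity while sending new data, in a sequential form as in [10].
- It uses the posterior matching of Horstein [14] and Shayevitz and Feder [15], with the random rotations of Li and El Gamal [16].
- An inverse-square law for confining a queue by small changes of drift appears in Berry and Gallager [17].
- Section V adapts the dependence balance argument of Hekstra and Willems [18]. See [19] for more than two encoders.

### B. Channel Models and Transmission Cost Functions

**Invertible channels.** The channel is deterministic, $B_i=f(A_i)$, with $f$ onto $\mathbb B$. For each $k$, the pair $(a_k,f(a))$ determines $a$. For example, $B_i=A_{1,i}+A_{2,i}$ is invertible whenever the input alphabets are finite subsets of a group.

For such a channel, the Cover–Leung sum rate is

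$$C^*\triangleq\max\ \min\Big\{\sum_u\alpha_uH(p_u),\ H\Big(\sum_u\alpha_uq_u\Big)\Big\}.\tag{3}$$

The maximum is over finite mixtures, with weights $\alpha_u$, of product distributions $p_u$ on $\mathbb A$. Here $q_u$ is the image of $p_u$ under $f$. For $K=2$, $C=C^*$ by [8]. Encoders that knew all the messages would attain the *full cooperation bound* $\log|\mathbb B|$.

**General channels with cost.** The distribution $Q$ is arbitrary. A function $\gamma:\mathbb A\to[0,\infty)$ is given, and we require $\frac1n\sum_i\mathbf E\gamma(A_i)\le\kappa$.

### C. Methodology & Main Results

With one encoder, old inputs can be averaged out of the input distribution. With several encoders, averaging turns a product distribution into a mixture of products, which separate encoders cannot generate. Past inputs that the decoder has not yet learned are the encoders' only source of hidden correlation. Input memory limits how much of it they can hold.

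The main results are as follows.

1. For every invertible channel with $C^*<\log|\mathbb B|$, we have $C-C^I=\Theta(I^{-2})$. Attaining the FTFI capacity at horizon $n$ requires memory $\Omega(n^{1/3})$ (Theorem IV.2).
2. Suppose an invertible channel has a mixture of strictly positive product distributions with uniform output and $\sum_u\alpha_uH(p_u)>\log|\mathbb B|$. Then the loss is exponentially small in $I$ (Theorem IV.3).
3. Over all memoryless channels with cost, the infimum of $C^I(\kappa)/C(\kappa)$ equals $1/K$, for every finite $I$ (Theorem V.1).

Section II writes the loss as a sum of three nonnegative terms. Section III shows, by comparing two variances, that these cannot all be small. Section IV constructs matching strategies. Section V treats general channels with cost.

## II. Extremum Problems of Directed Information and a Variational Equality

Logarithms are natural. Symbols with time index below one are omitted. The limits defining $C$ and $C^I$ exist, with or without cost, because concatenating independent blocks makes $C_n$ and $C_n^I$ superadditive. In Sections II–IV the channel is invertible, so $I(A^n\to B^n)=H(B^n)$, and constants depend only on $f$.

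**Standing assumption.** Until the end of Section IV-B we assume

$$C^*<\log|\mathbb B|.\tag{4}$$

**Lemma II.1** (Saddle point). *There are $\lambda\in(0,1)$ and a finite mixture $\{\alpha_u>0,\ p_u:u\in\mathbb U\}$ of product distributions such that the following hold.*

*(a) $V\triangleq\sum_u\alpha_uq_u$ is strictly positive, and $H(V)=\sum_u\alpha_uH(p_u)=C^*$.*

*(b) Put $\ell\triangleq-\log V$. For a product distribution $p$, put*

$$g_p(a)\triangleq-\lambda\log p(a)+(1-\lambda)\ell(f(a)),\qquad F(p)\triangleq\mathbf E_p\,g_p(A).$$

*Then $F(p)\le C^*$, with equality for every $p_u$.*

*Proof.* Let $\mathcal K$ be the convex hull of the pairs $(H(p),q)$, where $p$ is a product distribution and $q$ is its image. This set is compact. The function $\lambda x+(1-\lambda)H(V)$ is continuous, concave in $(x,V)\in\mathcal K$, and linear in $\lambda\in[0,1]$. It therefore has a saddle point, with value $C^*$.

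Its maximum over $\mathcal K$ is $\log|\mathbb B|$ at $\lambda=0$ and $\log|\mathbb A|$ at $\lambda=1$. Both exceed $C^*$. So $0<\lambda<1$ at the saddle point, which forces $x=H(V)=C^*$.

If $V(b)=0$, moving toward a point mass in $f^{-1}(b)$ would increase the function with infinite slope. This proves (a).

The derivative in the direction of $(H(p),q)$ is $F(p)-C^*$, so $F(p)\le C^*$. Finally, $\sum_u\alpha_uF(p_u)=C^*$ by (a). ∎

By (4), $V$ is not uniform. Hence $\sigma^2\triangleq\operatorname{Var}_V(\ell)>0$.

**Lemma II.2** (Maximizing product distributions). *If $F(p)=C^*$, then $p$ is strictly positive, $\mathbf E_p[g_p|A_k]=C^*$ for every $k$, and*

$$\operatorname{Var}_p(g_p)\le(1-\lambda)^2\operatorname{Var}_p\big(\ell(f(A))\big).\tag{5}$$

*Proof.* As a function of the $k$th marginal $p^{(k)}$ alone, $F$ is $\lambda H(p^{(k)})$ plus an affine function. Its maximizer is strictly positive, and it makes

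$$-\lambda\log p^{(k)}(a_k)+(1-\lambda)\mathbf E_p[\ell(f(A))|A_k=a_k]$$

constant in $a_k$. This gives the first two claims.

Thus $g_p$ is uncorrelated with every function of a single $A_k$, and so with $\log p(A)=\sum_k\log p^{(k)}(A_k)$. Consequently $\operatorname{Var}(g_p)=(1-\lambda)\operatorname{Cov}(g_p,\ell\circ f)$. The Cauchy–Schwarz inequality gives (5). ∎

For a member of $\mathcal P_n$, let $\mathsf p_i$ be the conditional distribution of $A_i$ given $A^{i-1}$. It is a random product distribution.

**Theorem II.1** (Variational equality). *For every member of $\mathcal P_n$,*

$$nC^*-H(B^n)=\sum_{i=1}^n\mathbf E\big[C^*-F(\mathsf p_i)\big]+(1-\lambda)D(\mathbf P_{B^n}\|V^n)+\lambda H(A^n|B^n).\tag{6}$$

*In particular, $C_n\le nC^*$.*

*Proof.* We have

$$\sum_i\mathbf EF(\mathsf p_i)=\lambda H(A^n)+(1-\lambda)\big[H(B^n)+D(\mathbf P_{B^n}\|V^n)\big].$$

Substitute $H(A^n)=H(B^n)+H(A^n|B^n)$. ∎

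## III. Converse for FTFI Capacity with Limited Memory

The converse uses only one consequence of limited memory:

$$I(A^s;B_{s+1}^n|B^s)\le h\qquad\text{for all }s.\tag{7}$$

For a member of $\mathcal P_n^I$, the future is independent of $A^s$ given $(A_{s-I+1}^s,B^s)$. So (7) holds with $h=I\lceil\log|\mathbb A|\rceil$.

**Theorem III.1** (Lower bound on the loss). *For an invertible channel satisfying (4), there is an integer $j\ge1$ with the following property. If a member of $\mathcal P_n$ satisfies (7) for an integer $h\ge1$, then*

$$nC^*-I(A^n\to B^n)\ \ge\ \frac1j\Big\lfloor\frac{n}{jh^2}\Big\rfloor.$$

*Proof.* **Step 1: Localization.** For a block of times $\mathcal T=\{s+1,\dots,s+m\}$, define

$$e_1=\sum_{i\in\mathcal T}\mathbf E[C^*-F(\mathsf p_i)],\qquad e_2=\mathbf E\log\frac{\mathbf P(B_{\mathcal T}|B^s)}{V^m(B_{\mathcal T})},\qquad e_3=H(A_{\mathcal T}|A^s,B^n).$$

These are nonnegative. By the chain rule and (6), the sum of $e\triangleq e_1+(1-\lambda)e_2+\lambda e_3$ over disjoint blocks is at most $nC^*-H(B^n)$. It suffices to find $j$ such that $e\ge1/j$ whenever (7) holds and $m=jh^2$.

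**Step 2: Two sums that are close.** Put

$$Z=\sum_{i\in\mathcal T}\big(\ell(B_i)-C^*\big),\qquad M=\sum_{i\in\mathcal T}\big(g_{\mathsf p_i}(A_i)-F(\mathsf p_i)\big).$$

Then $M-Z=\lambda\Gamma+\sum_{i\in\mathcal T}(C^*-F(\mathsf p_i))$, where

$$\Gamma=\sum_{i\in\mathcal T}\big(-\log\mathsf p_i(A_i)-\ell(B_i)\big)=-\log\mathbf P(A_{\mathcal T}|A^s,B_{\mathcal T})-\log\frac{\mathbf P(B_{\mathcal T}|A^s)}{V^m(B_{\mathcal T})}.$$

The first term on the right is nonnegative. By (7) at time $s+m$, its mean is

$$e_3+I(A_{\mathcal T};B_{s+m+1}^n|A^s,B^{s+m})\le e_3+h.$$

The log-likelihood ratio in the second term has mean $e_2+I(A^s;B_{\mathcal T}|B^s)\le e_2+h$. Its negative part has mean at most one, since $(\log x)^+\le x$. Therefore

$$\mathbf E|M-Z|\le2h+2+e_1+e_2+e_3.\tag{8}$$

**Step 3: The variance of $M$.** Fix $\eta>0$ with $\eta+(1-\lambda)^2\sigma^2<\sigma^2$. The function

$$p\mapsto\operatorname{Var}_p(g_p)-(1-\lambda)^2\,\mathbf E_p\big(\ell(f(A))-C^*\big)^2$$

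is continuous on the compact set of product distributions. By (5), it is nonpositive where $F=C^*$. By compactness, it is everywhere at most $\eta+c\,(C^*-F(p))$ for some constant $c$.

The summands of $M$ are martingale differences, so

$$\mathbf EM^2\le m\eta+c\,e_1+(1-\lambda)^2\sum_{i\in\mathcal T}\mathbf E\big(\ell(B_i)-C^*\big)^2.\tag{9}$$

**Step 4: Contradiction.** Suppose no $j$ works. For each $j$, choose an integer $h$, an input distribution satisfying (7), and a block with $m=jh^2$ and $e<1/j$. Let $j\to\infty$.

By convexity of divergence and Pinsker's inequality, the total variation distance between $\mathbf P_{B_{\mathcal T}}$ and $V^m$ tends to zero. The central limit theorem gives $Z/\sqrt m\Rightarrow N(0,\sigma^2)$. By (8), $M/\sqrt m$ has the same limit. Hence $\liminf\mathbf EM^2/m\ge\sigma^2$.

The same total variation bound shows that $\mathbf E(\ell(B_i)-C^*)^2\to\sigma^2$, uniformly over $i\in\mathcal T$. So (9) gives

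$$\limsup\mathbf EM^2/m\le\eta+(1-\lambda)^2\sigma^2<\sigma^2,$$

a contradiction. ∎

**Remark III.1** (Other information structures). Suppose the encoders may use all past outputs, and may also keep private states with at most $e^h$ joint values. Then (7) holds, whatever the update rules, including randomized and time-varying ones. Replacing the window in (2) by another statistic of $O(I)$ bits therefore still loses $\Omega(I^{-2})$.

## IV. Achievability with Finite Input Memory

The encoders describe the inputs that the decoder has not yet learned by a short subinterval of $[0,1)$. Posterior matching stretches this interval, and each new input selects a part of it. The interval must be short enough to determine the next common index $u$. It must also be long enough to be identified within $I$ steps. A small perturbation of the input distribution keeps it in this range.

### A. Contraction and Drift

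**Rotated matching maps.** Take a finite mixture of strictly positive product distributions whose images $q_u$ are not all equal. Let $V=\sum_u\alpha_uq_u$. Choose $b_0$ such that $q_u(b_0)$ is not constant in $u$.

Divide $[0,1)$ into intervals of lengths $\alpha_u$, in nondecreasing order of $q_u(b_0)$. Let $\phi(\theta)$ be the index of the interval containing $\theta$ modulo one. Define

$$G_{\omega,b}(z)=\int_0^z\frac{q_{\phi(\theta+\omega)}(b)}{V(b)}\,d\theta,\qquad\psi(z)=\sqrt{z(1-z)}.$$

Each $G_{\omega,b}$ is an increasing homeomorphism of $[0,1]$.

**Lemma IV.1** (Contraction). *Let $\Omega$ be uniform on $[0,1)$, and let $B\sim V$ be independent of it. There is $\rho\in(0,1)$ such that $\mathbf E\psi(G_{\Omega,B}(z))\le\rho\,\psi(z)$ for all $z\in[0,1]$.*

*Proof.* The endpoints are trivial, so let $0<z<1$. We have $\mathbf EG_{\Omega,B}(z)=z$.

The function $w(\theta)=q_{\phi(\theta)}(b_0)$ is maximal on a single proper arc of the circle. So $w(\omega+z)-w(\omega)$ is not zero almost everywhere. This difference is $V(b_0)$ times the derivative of $G_{\omega,b_0}(z)$ in $\omega$. Hence $G_{\Omega,B}(z)$ is not almost surely constant.

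By strict concavity, the continuous function $\mathbf E\psi(G_{\Omega,B}(z))/\psi(z)$ is below one on $(0,1)$. By bounded convergence, its limit at either endpoint is $\sum_{u,b}\alpha_u\sqrt{q_u(b)V(b)}<1$. ∎

The lemma applies to the mixture of Lemma II.1. Indeed, each $p_u$ is strictly positive by Lemma II.2. If every $q_u$ equalled $V$, Lemma II.1(a) would give $H(q_u)=H(p_u)$ for all $u$. Then $f$ would be injective, contrary to (4).

For that mixture, put

$$\Delta(u,a)\triangleq\log\frac{V(f(a))}{p_u(a)},\qquad\bar\Delta\triangleq\max_{u,a}|\Delta(u,a)|.$$

**Lemma IV.2** (Control of the drift). *There are constants $t_0>0$, $c_3\in\mathbb R$, $c_4\ge0$, and product distributions $p_u^t$ for $|t|\le t_0$, with $p_u^0=p_u$, such that*

$$\sum_u\alpha_u\mathbf E_{p_u^t}\Delta(u,A)=t,\qquad\sum_u\alpha_uH(p_u^t)\ge C^*+c_3t-c_4t^2,\qquad p_u^t\le\rho^{-1/2}p_u.\tag{10}$$

*Proof.* At $t=0$ the first sum vanishes, by Lemma II.1(a). Since $C^*<\log|\mathbb A|$, some marginal $p_v^{(k)}$ is not uniform. We have

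$$g_{p_v}+(1-\lambda)\Delta(v,\cdot)=-\log p_v.$$

So Lemma II.2 shows that $\mathbf E_{p_v}[\Delta(v,A)|A_k]$ is not constant. Hence there is a function $\chi$ on $\mathbb A_k$ with

$$\mathbf E_{p_v}\chi(A_k)=0,\qquad\alpha_v\mathbf E_{p_v}[\chi(A_k)\Delta(v,A)]=1.$$

Set $p_v^t(a)=p_v(a)(1+t\chi(a_k))$, and $p_u^t=p_u$ for $u\ne v$. The equality in (10) follows. For small $t_0$, the two inequalities follow from Taylor's theorem and continuity. ∎

### B. Channels Below the Full Cooperation Bound

**Theorem IV.1** (Upper bound on the loss). *For an invertible channel satisfying (4), there is a constant $c$ such that, for all $n,I\ge1$,*

$$nC^*-C_n^I\le c\,(I+n/I^2).$$

*Proof.* By concatenation, it suffices to show that the loss is $O(I)$ when $n\le I^3$. We may assume that $I$ is large. Put

$$W=\frac I8\log\frac1\rho,\qquad\beta=1+384\bar\Delta^2,\qquad d_0=\max\{2\bar\Delta,\ \beta/t_0\},$$

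and assume $W\ge d_0$. Let $\Omega_1,\dots,\Omega_n$ be independent, uniform on $[0,1)$, and known to all terminals. They will be fixed in Step 4.

**Step 1: A strategy with unlimited memory.** By invertibility, every encoder knows $A^{i-1}$ at time $i$. The encoders maintain an interval $J_i$ and a number $\xi_i$, starting from $J_1=[0,e^{-2W})$ and $\xi_1=2W$.

Let $d_i=\min\{\xi_i-W,\ 3W-\xi_i\}$, and let $\tau$ be the first time at which $d_i<d_0$. Set

$$t_i=\beta\Big(\frac1{\xi_i-W}-\frac1{3W-\xi_i}\Big)\quad\text{for }i<\tau,\qquad t_i=0\quad\text{for }i\ge\tau.$$

For $i<\tau$ we have $|t_i|\le\beta/d_i\le t_0$. At time $i$ the encoders do the following.

- They compute $U_i=\phi(z_i+\Omega_i)$, where $z_i$ is the left endpoint of $J_i$.
- They draw $A_i$ from the product distribution $p_{U_i}^{t_i}$, each using private randomness.
- With $G_i=G_{\Omega_i,B_i}$, they divide $G_i(J_i)$ into half-open intervals indexed by $a\in f^{-1}(B_i)$, in a fixed order, with relative lengths $p_{U_i}(a)/q_{U_i}(B_i)$. The interval indexed by $A_i$ is $J_{i+1}$.
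- They set $\xi_{i+1}=\xi_i+\Delta(U_i,A_i)$.

Given $(A^{i-1},\Omega^{i-1})$, the index $U_i$ has distribution $\alpha$. So by (10), the increment of $\xi_i$ has conditional mean $t_i$.

**Step 2: Confinement and input entropy.** Let $\Lambda(\xi)=(\xi-W)^{-3}+(3W-\xi)^{-3}$. For $i<\tau$, write $x=(\xi_i-W)^{-1}$ and $y=(3W-\xi_i)^{-1}$. The larger of these is $1/d_i$, and the smaller is at most $1/W$. Treating the cases $d_i\le W/2$ and $d_i>W/2$ separately gives

$$t_i\Lambda'(\xi_i)=-3\beta(x-y)(x^4-y^4)\le-\beta d_i^{-5}+32\beta W^{-5}.$$

Within distance $\bar\Delta\le d_i/2$ of $\xi_i$, we have $\Lambda''\le768\,d_i^{-5}$. By Taylor's theorem and the choice of $\beta$,

$$\mathbf E[\Lambda(\xi_{i+1})|A^{i-1},\Omega^{i-1}]-\Lambda(\xi_i)\le-d_i^{-5}+32\beta W^{-5}\qquad\text{on }\{i<\tau\}.$$

Summing over $i$ and using $n\le I^3$,

$$\mathbf E\Lambda(\xi_{\tau\wedge(n+1)})+\mathbf E\sum_{i\le n,\ i<\tau}d_i^{-5}\le2W^{-3}+32\beta nW^{-5}=O(I^{-2}).$$

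We have $0<d_\tau<d_0$, so $\Lambda(\xi_\tau)\ge d_0^{-3}$. We also have $d_i\le W$, so $d_i^{-2}\le W^3d_i^{-5}$. It follows that

$$\mathbf P(\tau\le n)=O(I^{-2}),\qquad\sum_i\mathbf Et_i^2=O(I).\tag{11}$$

Moreover, $\sum_i\mathbf Et_i=\mathbf E\xi_{\tau\wedge(n+1)}-2W$, which lies in $[-W,W]$. By (10),

$$H(A^n|\Omega^n)=\sum_i\mathbf EH(p_{U_i}^{t_i})\ge nC^*-O(I).\tag{12}$$

**Step 3: Recovering old inputs from the outputs.** Call time $i$ *regular* if $\phi$ is constant on $J_i+\Omega_i$. In that case $G_i$ has constant slope $q_{U_i}(B_i)/V(B_i)$ on $J_i$, and

$$|J_{i+1}|=|J_i|\,\frac{p_{U_i}(A_i)}{V(B_i)}.\tag{13}$$

So $|J_i|=e^{-\xi_i}$ if all earlier times are regular. Time $i$ can be irregular only if $J_i+\Omega_i$ contains one of $|\mathbb U|$ division points. The probability that $i<\tau$ and $i$ is the first irregular time is therefore at most $|\mathbb U|e^{-W}$.

Let $I+2\le i\le n+1$, $s=i-I$, and $G=G_{i-1}\circ\cdots\circ G_s$. For fixed outputs and rotations, distinct input histories $a^{s-1}$ give disjoint intervals $J_s$, by induction on $s$. Hence at most one of these histories satisfies $|G(J_s)|>1/2$. Take it as the estimate of $A^{s-1}$. If there is none, take a fixed history consistent with the outputs. The estimate depends only on $(B^{i-1},\Omega^{i-1})$.

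Condition on $(A^{s-1},\Omega^{s-1})$ such that $s<\tau$ and all times before $s$ are regular. Then $|J_s|\ge e^{-3W}$. Fix $\Omega_s^{i-1}$ and an output string $b_s^{i-1}$. By (10) and (13), a continuation $a_s^{i-1}$ with these outputs and with all times regular has probability at most

$$\rho^{-I/2}\,V^I(b_s^{i-1})\,\frac{|J_i|}{|J_s|}.$$

The intervals $J_i$ of these continuations are disjoint subsets of $G(J_s)$. Their total probability is thus at most

$$\rho^{-I/2}\,V^I(b_s^{i-1})\,\frac{|G(J_s)|}{|J_s|}.\tag{14}$$

The estimate can be wrong only if $G(J_s)=[z,z')$ has length at most $1/2$. In that case

$$z'-z\le\min\{z,1-z\}+\min\{z',1-z'\}\le\psi(z)+\psi(z').$$

Sum (14) over the output strings for which this happens, and average over the rotations. Apply Lemma IV.1 $I$ times to each endpoint, and use $\psi\le1/2$. The conditional probability that times $s,\dots,i-1$ are regular and the estimate is wrong is at most

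$$\rho^{-I/2}e^{3W}\rho^I=e^{-W}.$$

Let $\mathcal G$ be the event that $\tau>n$, all times are regular, and all estimates are correct. By (11),

$$\delta\triangleq1-\mathbf P(\mathcal G)\le\mathbf P(\tau\le n)+n(|\mathbb U|+1)e^{-W}=O(I^{-2}).\tag{15}$$

**Step 4: Reduction to memory $I$.** Modify the strategy as follows. At time $i$, each encoder recovers $A_{i-I}^{i-1}$ from its own last $I$ inputs and the outputs. For the earlier inputs it uses the estimate of Step 3. It then computes $U_i$ and $t_i$ from this history, as in Step 1.

Let $\tilde B^n$ be the resulting output. Couple the two strategies so that they draw the same inputs until an estimate is wrong. On $\mathcal G$, we have $\tilde B^n=B^n$, and $A^{n-I}$ is recovered from $(\tilde B^n,\Omega^n)$. Fano's inequality and (15) give

$$H(A^n|\tilde B^n,\Omega^n)\le\log2+(\delta n+I)\log|\mathbb A|=O(I).$$

With (12), this gives $H(\tilde B^n|\Omega^n)\ge nC^*-O(I)$. Some fixed value of $\Omega^n$ does at least as well as the average. For that value, the modified strategy belongs to $\mathcal P_n^I$. ∎

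**Theorem IV.2** (Order of the loss). *For every invertible channel with $C^*<\log|\mathbb B|$, we have $C=C^*$, and the following hold.*

*(a) There are $c_1,c_2>0$ such that, for all $I\ge1$,*

$$\frac{c_1}{I^2}\le C-C^I\le\frac{c_2}{I^2}.$$

*(b) There is $c>0$ such that, for all large $n$, $C_n^I=C_n$ implies $I\ge c\,n^{1/3}$.*

*Proof.* Theorems II.1 and IV.1 give $C=C^*$. For (a), divide the bounds of Theorems III.1 and IV.1 by $n$, and let $n\to\infty$.

For (b), Theorem IV.1 with memory $\lceil n^{1/3}\rceil$ gives $nC-C_n=O(n^{1/3})$. Theorem III.1 gives $nC-C_n^I\ge c_1n/I^2-1$ for $I\ge1$. Compare the two bounds, and note that $C_n^0\le C_n^1$. ∎

**Example IV.1** (Binary adder channel). Let $B_i=A_{1,i}+A_{2,i}$, with inputs in $\{0,1\}$. Willems [9] found $C^*\approx1.5823$ bits, whereas $\log_23\approx1.5850$. So (4) holds. This channel has neither memory nor cost, yet no finite input memory attains its feedback sum capacity.

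**Example IV.2** (Large alphabets). Condition (4) holds for every invertible channel with two input alphabets of size $N$ and $1\le N^2-|\mathbb B|\le N/100$.

Suppose it fails. Then some mixture has uniform output, and its average divergence from the uniform input is at most $\log(N^2/|\mathbb B|)\le1/(99N)$. Since $f$ is not injective, some pair $(a_1,a_2)$ has probability at most $1/(2|\mathbb B|)$.

Put $r_k=\big(Np_U^{(k)}(a_k)\big)^{1/2}$ with $U\sim\alpha$. Then $\mathbf Er_1^2r_2^2<0.51$. On the other hand, $D(p\|p')\ge\sum(\sqrt p-\sqrt{p'})^2$ gives $\sum_k\mathbf E(r_k-1)^2\le1/99$. Hence

$$\mathbf Er_1^2r_2^2\ge1-2\sum_k\mathbf E|r_k-1|\ge1-2\sqrt{2/99}>0.7,$$

a contradiction.

### C. Channels That Attain the Full Cooperation Bound

The inverse-square law can fail without (4).

**Theorem IV.3** (Surplus of input entropy). *Let the channel be invertible. Suppose a finite mixture of strictly positive product distributions has uniform output and satisfies $\sum_u\alpha_uH(p_u)>\log|\mathbb B|$. Then $C=\log|\mathbb B|$, and $C-C^I=O(e^{-cI})$ for some $c>0$.*

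*Proof.* If every $q_u$ is uniform, memory zero suffices. Otherwise Lemma IV.1 applies to this mixture.

Use the strategy in the proof of Theorem IV.1, with $t_i=0$ and one change. When $\xi_i>2W$, omit the subdivision and set

$$J_{i+1}=G_i(J_i),\qquad\xi_{i+1}=\xi_i+\log\frac{V(B_i)}{q_{U_i}(B_i)}.$$

At such times, $B_i$ replaces $A_i$ in the history that is recorded and later estimated.

The increments of $\xi_i$ are bounded. When $\xi_i\le2W$, their mean is $\sum_u\alpha_uH(p_u)-\log|\mathbb B|>0$. Otherwise it is $-\sum_u\alpha_uD(q_u\|V)<0$. So for a small $\theta\in(0,1]$, the process $Y_i=e^{\theta|\xi_i-2W|}$ satisfies $\mathbf EY_{i+1}\le(1-c')\mathbf EY_i+c''$ with constants $c',c''>0$. Thus $\mathbf EY_i$ is bounded uniformly in $i$ and $I$.

Let $\tau$ be the first exit time of $\xi_i$ from $(W,3W)$. Step 3 applies to the recorded history, and gives $\delta=O(ne^{-\theta W})$.

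Now apply the summation leading to (14) to times $1,\dots,n$. No factor involving $\rho$ is needed, since $t_i=0$. We get

$$\mathbf P(B^n=b^n,\ \mathcal G\,|\,\Omega^n)\le e^{2W}|\mathbb B|^{-n}.$$

Condition on the indicator of $\mathcal G$, and use $x\log x\ge-1$. For the strategy of Step 4 this gives

$$H(\tilde B^n|\Omega^n)\ge(1-\delta)\,n\log|\mathbb B|-2W-1.$$

Take $n=\lceil e^{\theta W/2}\rceil$, fix $\Omega^n$, and concatenate blocks. ∎

**Example IV.3** (Ternary adder channel). For the adder channel with inputs in $\{0,1,2\}$, the loss is $e^{-\Theta(I)}$.

For the upper bound, let $(x,y,z)\approx(0.625,0.276,0.099)$ solve $x+y+z=1$, $y(1-y)=1/5$ and $x^2+z^2=2/5$. With equal probabilities, both encoders use $(x,y,z)$ or both use $(z,y,x)$. The output is uniform, and $2H(x,y,z)\approx1.756>\log5$. So Theorem IV.3 applies.

For the lower bound, note that $1+s+s^2+s^3+s^4$ is not a product of two quadratics with nonnegative coefficients. By compactness, independent inputs give output entropy at most $\log5-c$, for some $c>0$. After $I$ consecutive zero outputs, the windows are known, so the next inputs are independent given the outputs.

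Consider any $I+1$ consecutive times. If the first $I$ outputs are all zero with probability at least $5^{-I}/2$, then the last time loses at least $c\,5^{-I}/2$. Otherwise, by Pinsker's inequality, the first $I$ times lose at least $25^{-I}/2$.

## V. General Memoryless Channels with Transmission Cost

So far the channel was fixed while $I$ grew. We now fix $I$ and look for the worst channel. Part (a) below is the usual cut-set argument. It is included to show that part (b) is sharp.

**Theorem V.1** (Worst-case fraction of capacity). *Let $K\ge2$.*

*(a) For every memoryless channel, every cost $\gamma$ and every $\kappa\ge\min\gamma$, we have $C^0(\kappa)\ge C(\kappa)/K$.*

*(b) For every $I$ and $\varepsilon>0$, there are a finite deterministic channel, a cost $\gamma$ and a budget $\kappa>0$ such that $C(\kappa)>0$ and*

$$C^I(\kappa)\le\Big(\frac1K+\varepsilon\Big)C(\kappa).$$

*Proof.* (a) Realize the input distributions by independent private random variables $R_1,\dots,R_K$. The subscript $-k$ denotes all encoders other than $k$. By independence,

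$$I(A^n\to B^n)=I(R_1,\dots,R_K;B^n)\le\sum_kI(R_k;B^n|R_{-k})\le\sum_k\sum_iI(A_{k,i};B_i|A_{-k,i}).$$

Choose the $k$ with the largest inner sum. Divided by $n$, this sum is an average of $I(A;B)$ over finitely many product distributions, in each of which only encoder $k$ is random. Their average cost is at most $\kappa$. Time share among them deterministically, rounding the durations down and filling the remaining times with the cheapest letter. This needs no memory.

(b) **The channel.** Assume $I\ge1$, and let $T\ge2$. Each encoder sends either a *short* letter in $\{0,1\}$ or a *long* letter in $\{0,1\}^T$. The cost is the fraction of encoders that send long letters, and $\kappa=1/(T+1)$.

The output is $B_i=(\Pi_i,Z_i)$. The pattern $\Pi_i$ lists the encoders that sent long letters, and

- if all letters are short, $Z_i$ is their sum modulo two;
- if all letters are long and their sum modulo two is zero, $Z_i$ is the $K$-tuple of letters;
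- otherwise, $Z_i$ is a blank.

**Unlimited memory.** Encoder $k$ sends a uniform string $x_k\in\{0,1\}^T$ as $T$ short letters. The outputs reveal $y=x_1\oplus\cdots\oplus x_K$. The encoders then send the long letters $x_1\oplus y,x_2,\dots,x_K$. Now the outputs determine all $KT$ bits, so

$$C(\kappa)\ge\frac{KT}{T+1}\log2.\tag{16}$$

**Total correlation.** For $X=(X_1,\dots,X_K)$, put $\mathrm{TC}(X)=\sum_kH(X_k)-H(X)\ge0$. By data processing, it does not increase when the coordinates pass through independent kernels. If $Z$ is a function of $X$, then

$$\mathrm{TC}(X|Z)=\mathrm{TC}(X)+H(Z)-\sum_kI(X_k;Z).\tag{17}$$

Fix a member of $\mathcal P_n^I$ that meets the cost constraint. Let $X^{(i)}$ be the $K$-tuple whose $k$th coordinate is $A_{k,i-I}^i$. We claim that, conditionally on any value of $(B^{i-1},\Pi_i)$,

$$\mathrm{TC}(X^{(i)}|Z_i)\le\mathrm{TC}(X^{(i)})+2\log2-\frac{H(Z_i)}{K-1}.\tag{18}$$

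If some letter is short, then $H(Z_i)\le\log2$, and (18) follows from (17).

If all letters are long, let $\Phi$ indicate that their sum is zero. Conditioning on $\Phi$ adds at most $H(\Phi)$ to the total correlation. Given $\Phi=1$, any $K-1$ of the letters determine $Z_i$. Under this conditioning,

$$\sum_kI(X_k^{(i)};Z_i)\ge\sum_kH(A_{k,i})\ge\frac K{K-1}H(Z_i).$$

By (17), the total change is at most $H(\Phi)-\big(H(Z_i)-H(\Phi)\big)/(K-1)$. This proves (18).

**Memory $I$.** Call time $i$ *active* if a long letter is sent at one of the times $i-I,\dots,i$. This event is determined by $(B^{i-1},\Pi_i)$. Let $\nu_i$ be the probability that a long letter is sent at time $i$. Consider

$$\mathrm{TC}(X^{(i)}|B^{i-1},\Pi_i),\qquad\mathrm{TC}(X^{(i)}|B^i),\qquad H(Z_i|B^{i-1},\Pi_i).$$

Each is an average over the values of its conditioning variables. Let $\Psi_i^-$, $\Psi_i$ and $r_i$, respectively, be the contributions of those values for which $i$ is active. Put $\Psi_0=0$. By (18),

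$$\Psi_i\le\Psi_i^-+2\log2\cdot\mathbf P(i\text{ active})-\frac{r_i}{K-1}.\tag{19}$$

We also have

$$\Psi_i^-\le\Psi_{i-1}+H(\Pi_i)+\nu_iKI\log2.\tag{20}$$

To verify (20), consider the two ways in which $i$ can be active.

- A long letter was sent at one of the times $i-I,\dots,i-1$. Then $i-1$ is active. Given $B^{i-1}$, the tuple $X^{(i)}$ arises from $X^{(i-1)}$ through independent kernels. By (17), conditioning on $\Pi_i$ adds at most its conditional entropy.
- The $I$ previous letters of every encoder are short, and a long letter is sent at time $i$. Each coordinate of $\Pi_i$ concerns only one encoder. So, given $(B^{i-1},\Pi_i)$, the tuple $X^{(i)}$ still arises from these short letters through independent kernels. Its total correlation is at most $KI\log2$.

Let $h_2$ be the binary entropy function. The cost constraint and concavity give

$$\sum_i\nu_i\le nK\kappa,\qquad\sum_i\mathbf P(i\text{ active})\le(I+1)nK\kappa,\qquad\sum_iH(\Pi_i)\le nKh_2(\kappa).$$

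Sum (19) and (20) over $i$, and use $\Psi_n\ge0$:

$$\sum_ir_i\le nK(K-1)\big[h_2(\kappa)+(KI+2I+2)\,\kappa\log2\big].$$

At an inactive time, $Z_i$ is a single bit. Hence $H(B^n)\le\sum_iH(\Pi_i)+n\log2+\sum_ir_i$, and

$$C^I(\kappa)\le\log2+K^2h_2(\kappa)+K(K-1)(KI+2I+2)\,\kappa\log2.$$

As $T\to\infty$, this bound tends to $\log2$, while the bound in (16) tends to $K\log2$. ∎

## VI. Conclusion

The reduction to finite input memory in [1] does not extend to two encoders, even for memoryless channels. For invertible deterministic channels with $C^*<\log|\mathbb B|$, its best approximate version loses $\Theta(I^{-2})$. No other statistic of $O(I)$ bits improves this order. Over all memoryless channels with cost, no finite memory guarantees a larger fraction of the sum capacity than memory zero does.

Three questions are left open. The constants in Theorem IV.2(a) are not matched. Invertible channels with $C^*=\log|\mathbb B|$ that do not satisfy the hypothesis of Theorem IV.3 are not classified. Finally, we do not know whether Theorem V.1(b) holds without a transmission cost.

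## References

[1] C. D. Charalambous, C. K. Kourtellaris, and I. Tzortzis, "Information structures of maximizing distributions of feedback capacity for general channels with memory & applications," arXiv:1604.01063, 2016.

[2] G. Kramer, "Capacity results for the discrete memoryless network," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[3] H. H. Permuter, T. Weissman, and J. Chen, "Capacity region of the finite-state multiple-access channel with and without feedback," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[4] S. Yang, A. Kavčić, and S. Tatikonda, "Feedback capacity of finite-state machine channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[5] D. Tsur, O. Sabag, N. Kashyap, H. Permuter, and G. Kramer, "Directed information: Estimation, optimization and applications in communications and causality," arXiv:2602.09711, 2026.

[6] N. T. Gaarder and J. K. Wolf, "The capacity region of a multiple-access discrete memoryless channel can increase with feedback," *IEEE Trans. Inf. Theory*, vol. 21, 1975.

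[7] T. M. Cover and C. S. K. Leung, "An achievable rate region for the multiple-access channel with feedback," *IEEE Trans. Inf. Theory*, vol. 27, 1981.

[8] F. M. J. Willems, "The feedback capacity region of a class of discrete memoryless multiple access channels," *IEEE Trans. Inf. Theory*, vol. 28, 1982.

[9] F. M. J. Willems, "On multiple access channels with feedback," *IEEE Trans. Inf. Theory*, vol. 30, 1984.

[10] G. Kramer, "Feedback strategies for a class of two-user multiple-access channels," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

[11] L. H. Ozarow, "The capacity of the white Gaussian multiple access channel with feedback," *IEEE Trans. Inf. Theory*, vol. 30, 1984.

[12] A. Anastasopoulos and S. Pradhan, "Decentralized sequential active hypothesis testing and the MAC feedback capacity," in *Proc. IEEE ISIT*, 2020.

[13] O. Kosut, M. Effros, and M. Langberg, "Perfect vs. independent feedback in the multiple-access channel," arXiv:2305.06340, 2023.

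[14] M. Horstein, "Sequential transmission using noiseless feedback," *IEEE Trans. Inf. Theory*, vol. 9, 1963.

[15] O. Shayevitz and M. Feder, "Optimal feedback communication via posterior matching," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[16] C. T. Li and A. El Gamal, "An efficient feedback coding scheme with low error probability for discrete memoryless channels," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[17] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[18] A. P. Hekstra and F. M. J. Willems, "Dependence balance bounds for single-output two-way channels," *IEEE Trans. Inf. Theory*, vol. 35, 1989.

[19] G. Kramer and M. Gastpar, "Dependence balance and the Gaussian multiaccess channel with feedback," in *Proc. IEEE Inf. Theory Workshop*, 2006.
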